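# ON THE WEAK DIVERGENCE OF COORDINATE RELAXATION AND OF QUASI-NEWTON OPERATORS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1979 Frey and Turi [1], building on Bass [2], proposed variable metric methods for convex functionals on a separable Hilbert space. Besides the step imposed by the method, each cycle probes the second derivative along basis vectors, and the probes run through the whole basis infinitely often. This sweeping was meant to force the approximating operators to the inverse Hessian. Their Theorem 4, given without a full proof, asserts this convergence, even in a Frobenius-type norm. The later results [3], [4] on freely chosen directions concern random or greedy choices in finite dimension.

On a quadratic the question is one about the Gauss–Seidel method, where the expectation of [1] has classical support. For a finite positive definite system, relaxation converges in any order in which every coordinate recurs (Ostrowski [5]). In Hilbert space, any product of projections onto finitely many closed subspaces converges weakly (Amemiya and Ando [6]). Norm convergence can fail [7], [8], but those examples rest on degenerate angles. The divergent coordinate minimization in [9] uses a function that is not strongly convex. For infinitely many coordinates, Griebel and Oswald [10] prove convergence of greedy and random variants and leave deterministic orders aside. One would expect an infinite system close to the identity to be harmless, at least coordinate by coordinate.

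Our main result, Theorem 3, shows that it is not. **For every $\varepsilon>0$ there are a symmetric operator $A$ on $\ell^2$ with $\|A-I\|\le\varepsilon$, a starting vector, and an order using every coordinate infinitely often, for which exact coordinate minimization of $\langle Ax,x\rangle$ does not converge even weakly.** One fixed coordinate oscillates for ever. So does one fixed entry of the corresponding quasi-Newton matrices, even from an arbitrarily small initial error of rank one. The order is constructed for the operator. Its waiting times may grow as slowly as we please, whereas bounded waiting times give weak convergence.

Section 2 reduces the updates to products of projections. Section 3 gives a variant of the method of [1] for strongly convex functionals with Lipschitz Hessian. For Hilbert–Schmidt initial errors it identifies the condition on the order under which the operators converge, and sweeping forth and back always satisfies it. Section 4 proves the main result. It also shows that the particular order recommended in [1] can fail in norm, which disproves the norm convergence claimed there.

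## 2. Rank-two updates and products of projections

Let $A$ be a bounded symmetric operator on real $\ell^2$ with $A\ge\alpha I$, $\alpha>0$. Write $e_i$ for the unit vectors and $\|x\|_A^2=\langle Ax,x\rangle$. For $s\ne0$ the map
$$Q_sx=x-\frac{\langle Ax,s\rangle}{\langle As,s\rangle}\,s$$
is an $A$-orthogonal projection. To *relax* coordinate $i$ is to apply $Q_i=Q_{e_i}$.

A *rule* is a sequence $i_0,i_1,\dots$ containing every index infinitely often. Put $\Pi_{k,l}=Q_{i_{k-1}}\cdots Q_{i_l}$. The rule is *effective* for $A$ if $\Pi_{k,l}x\to0$ as $k\to\infty$ for all $l$ and $x$. It is *weakly effective* if this holds weakly.

The *dyadic rule* of [1] proceeds in stages $t=0,1,\dots$. The cycles of stage $t$ use the pairs of indices $(i,2^t+i)$, $i=1,\dots,2^t$.

For one direction $s$ with gradient difference $y$, the update of [1] is the DFP formula
$$B_+=B-\frac{(By)(By)^T}{y^TBy}+\frac{ss^T}{s^Ty}. \tag{1}$$
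For several directions it is the block version of (1). In terms of $G=B^{-1}$, formula (1) reads
$$G_+=\Big(I-\frac{ys^T}{s^Ty}\Big)G\Big(I-\frac{sy^T}{s^Ty}\Big)+\frac{yy^T}{s^Ty}. \tag{2}$$
If $y=As$, then $G_+-A=Q_s^T(G-A)Q_s$. Starting from $G_0=A+(Aw)(Aw)^T$ and updating along a rule, we therefore obtain
$$B_k=A^{-1}-\frac{w_kw_k^T}{1+\|w_k\|_A^2},\qquad w_k=\Pi_{k,0}w. \tag{3}$$
For the BFGS formula one obtains in the same way $B_k=A^{-1}+w_kw_k^T$ from $B_0=A^{-1}+ww^T$.

The imposed steps can be kept out of (3). Split the coordinates as $x=(x',x'')$, let $f(x)=\frac12\langle A'x',x'\rangle+\varphi(x'')$, and start with $x_0'=0$ and a block diagonal $B_0$. All imposed steps then lie in the second summand, and every update preserves the block structure. If each update contains at most one coordinate direction of the first summand, the first block obeys (3), whatever $\varphi$ and $x_0''$ are. Both examples of Section 4 leave such a spare summand.

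The following positive facts are elementary. Part (b) can also be derived from [11].

*Theorem 1.* (a) Suppose that, for each pair $i,j$, the number of uses of $j$ between consecutive uses of $i$ is bounded. Then the rule is weakly effective for every $A$.

(b) Let $m_1\le m_2\le\dots\to\infty$. The rule whose $j$th sweep is $1,2,\dots,m_j,m_j,\dots,2,1$ is effective for every $A$.

*Proof.* (a) For $x_k=\Pi_{k,l}x$ we have $\|x_{k+1}-x_k\|_A^2=\|x_k\|_A^2-\|x_{k+1}\|_A^2\to0$. Fix $i$, and let $k'\le k$ be the time just after the latest use of $i$. The bounded sequence $x_k-x_{k'}$ tends to zero in every coordinate, hence weakly. Thus $\langle Ax_k,e_i\rangle=\langle x_k-x_{k'},Ae_i\rangle\to0$.

(b) It suffices to treat finitely supported $x$. From some sweep on, the iterate is then supported in the swept range. Write $A=D+L+L^T$, with $D$ diagonal and $L$ strictly lower triangular, and put
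$$M=(D+L)D^{-1}(D+L^T)=A+LD^{-1}L^T .$$
The leading section $M_m$ is given by the same formula in terms of the section $A_m$, and $M_m\ge A_m$. A sweep of length $m$ maps $x$ to $x_+=x-M_m^{-1}A_mx$. Since $A_mM_m^{-1}A_m\le A_m$,
$$x_+^TMx_+\le x^TMx-\|x\|_A^2 .$$
So $\|x\|_A^2$ is summable over the sweeps. ∎

Part (a) covers the dyadic rule, and every rule in which each index has bounded waiting times.

## 3. A convergent variant of the method

Let $f$ be twice differentiable on $\ell^2$, with $\alpha I\le f''\le\beta I$ and with $f''$ Lipschitz in the operator norm. Let $x^*$ be its minimizer, $A=f''(x^*)$ and $g_k=f'(x_k)$. To *update along $s$ at $x$* means to apply (1) with $y=f'(x+s)-f'(x)$.

Fix a rule and positive numbers $h_k$ with finite sum. Cycle $k$ has two parts.

1. If $g_k=0$, put $x_{k+1}=x_k$. Otherwise let
$$s_k=-t_kB_kg_k,\qquad t_k=\min\Big\{1,\frac{2\|g_k\|}{\alpha\|B_kg_k\|}\Big\},$$
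and update along $s_k$ at $x_k$. Put $x_{k+1}=x_k+s_k$ if $\|f'(x_k+s_k)\|\le\|g_k\|/2$, and $x_{k+1}=x_k-g_k/\beta$ if not.
2. Update along $h_ke_{i_k}$ at $x_{k+1}$. The result is $B_{k+1}$.

The two updates are made in succession. We make no positive claim for the joint update of [1].

*Theorem 2.* Let $x_0$ be arbitrary. Let $B_0$ be symmetric, positive definite and boundedly invertible, with $B_0-A^{-1}$ Hilbert–Schmidt.

(a) For every rule, $x_k$ reaches $x^*$ or converges to it Q-superlinearly.

(b) If the rule is weakly effective for $A$, then $B_k\to A^{-1}$ strongly.

(c) If the rule is effective for $A$, then $B_k\to A^{-1}$ in the Hilbert–Schmidt norm.

Part (a) follows the argument of Broyden, Dennis and Moré [12]; see [13] for the Hilbert space theory. The point of (b) and (c) is that the imposed directions, which we do not control, have only a summable effect on the *square* of the error. The comparison of consecutive steps is in the spirit of Ge and Powell [14].

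*Proof.* Either choice of $x_{k+1}$ reduces the gradient norm by a fixed factor, so $\sigma_k=\|g_k\|+h_k$ is summable. All points of cycle $k$ lie within $C\sigma_k$ of $x^*$. Hence both pairs of that cycle satisfy $\|y-As\|\le C\sigma_k\|s\|$.

The update is invariant under linear changes of variable. Pass to the variable $A^{1/2}x$, so that $A=I$ and the $Q_s$ are orthogonal projections. Put $E=G-I$ and $\hat s=s/\|s\|$. Denote the trace and Hilbert–Schmidt norms by $\|\cdot\|_1$ and $\|\cdot\|_2$. Replacing $y$ by $s$ in (2) causes a change of bounded rank, so
$$E_+=Q_sEQ_s+R,\qquad \|R\|_2\le C\sigma_k(1+\|E\|). \tag{4}$$
Consequently $\|E\|_2$ stays bounded. If $G\ge\lambda I$ with $\lambda\le1$, then (2) gives $G_+\ge\lambda(1-C\sigma_k)I$, so the $B_k$ are bounded too. Moreover,
$$\|Q_sEQ_s\|_2^2\le\|E\|_2^2-\|E\hat s\|^2,\qquad \|E_+-E\|\le2\|E\hat s\|+C\sigma_k .$$
Thus $\sum\|E\hat s\|^2<\infty$, the sum being taken over all updates. In particular $\theta_k=\|E_k\hat s_k\|$ and $\Delta_k=\|E_{k+1}-E_k\|$ are square summable.

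Suppose that $x^*$ is never reached. In the original variables, $\theta_k\to0$ says that $\|(G_k-A)s_k\|=o(\|s_k\|)$. Hence $\|B_kg_k\|\le\|g_k\|/(\alpha-o(1))$, and eventually $t_k=1$. Then $f'(x_k+s_k)=o(\|g_k\|)$, so the step is accepted and (a) follows.

For large $k$ we now have, in the new variables,
$$(I+E_{k+1})s_{k+1}=-g_{k+1}=E_ks_k+O(\sigma_k\|s_k\|).$$
This gives $\|s_{k+1}\|\le C(\theta_k+\sigma_k)\|s_k\|$. Applying $E_k$ to the same identity, we find
$$\|E_k^2\hat s_k\|\le C(\theta_k+\sigma_k)(\theta_{k+1}+\Delta_k)+C\sigma_k , \tag{5}$$
and the right side is summable.

Put $F=E^2$. By (4), every update satisfies
$$\|F_+-Q_sFQ_s\|_1\le\|E\hat s\|^2+C\sigma_k.$$
Also $\|Q_sFQ_s-F\|_1\le2\|F\hat s\|$, which by (5) is summable over the imposed updates. Therefore
$$F_{k+1}=Q_{i_k}F_kQ_{i_k}+Z_k,\qquad\sum\|Z_k\|_1<\infty .$$
This also holds if $x^*$ is reached, since there are then only finitely many imposed updates. It follows that
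$$\|F_k-\Pi_{k,l}F_l\Pi_{k,l}^T\|_1\le\sum_{j\ge l}\|Z_j\|_1 .$$

Each $F_l$ is of trace class. So $\Pi_{k,l}F_l\Pi_{k,l}^T$ tends to zero weakly in case (b), and in trace norm in case (c). Let $k\to\infty$ and then $l\to\infty$. We obtain $\|E_kx\|^2=\langle F_kx,x\rangle\to0$ in case (b), and $\|E_k\|_2^2=\|F_k\|_1\to0$ in case (c). Since the $B_k$ are bounded, the theorem follows. ∎

The conditions on the rule are exact in the following sense. If the hypothesis of (b) or (c) fails, then by (3) some tail of the rule violates the corresponding conclusion for $f=\frac12\langle Ax,x\rangle$, $x_0=0$ and an initial error of rank one. With the sweeps of Theorem 1(b), conclusion (c) always holds.

## 4. Divergence investigations

Fix $0<\varepsilon\le1/2$. It is convenient to construct complex Hermitian matrices with unit diagonal. Splitting each coordinate into its real and imaginary parts gives a real symmetric operator with the same spectrum. Relaxing the two parts in succession performs the complex relaxation $x\mapsto x-(Ax)_je_j$. The imaginary unit is written $\mathrm i$.

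### Blocks that rotate

A *model* is a Hermitian matrix $K$ with unit diagonal and $\|K-I\|\le\varepsilon/2$, together with a real number $\mu_b$ for each index $b$. We call these indices *ports*. The step at port $b$ is
$$R_bz=z-\frac{(Kz)_b}{1+\mathrm i\mu_b}\,e_b .$$
It lowers $\|z\|_K^2$ by the square of its length, that is, by $|(Kz)_b|^2/(1+\mu_b^2)$. It multiplies the residual $(Kz)_b$ by
$$\lambda_b=\frac{\mathrm i\mu_b}{1+\mathrm i\mu_b}=\exp\big(\mathrm i/\mu_b+O(\mu_b^{-2})\big)\qquad(|\mu_b|\to\infty). \tag{6}$$
For large $|\mu_b|$ this is a slow rotation with almost no loss.

Ordinary relaxation can imitate these steps. The reason is the logarithmic growth of triangular truncation, whose effect on a Gauss–Seidel sweep was found by Oswald [15].

*Lemma 1.* Given a model and numbers $0<\tau_b<1$, one can replace each port by a finite block of coordinates with the following result. There are a Hermitian $A$ with unit diagonal and $\|A-I\|\le\varepsilon$, and a linear map $J$ with $\|Jz\|_A=\|z\|_K$, such that the sweep $T_b$ through block $b$ in increasing order satisfies
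$$\|T_bJz-JR_bz\|_A\le\tau_b\big(|z_b|+|(Kz)_b|\big). \tag{7}$$
Block $b$ has at most $C\tau_b^{-2}e^{C|\mu_b|}$ coordinates, where $C=C(\varepsilon)$. If $z_b=(Kz)_b=0$, then $AJz$ vanishes on the block. If $\mu_b=0$, the block is one coordinate, at which $Jz$ and $AJz$ equal $z_b$ and $(Kz)_b$.

*Proof.* For $\mu=\mu_b\ne0$ put
$$M=\lceil e^{8|\mu|/\varepsilon}\rceil,\qquad \gamma=\mu\Big/\sum_{h=1}^M\frac1h,\qquad n=\lceil64M(1+|\mu|)^2\tau_b^{-2}\rceil .$$
Then $|\gamma|\le\varepsilon/8$. With the lower shift $S$ on $\mathbb C^n$, define
$$L_b=\mathrm i\gamma\sum_{h=1}^M\frac{S^h}{h},\qquad v_b=n^{-1/2}(1,\dots,1)^T .$$
For $\mu=0$ take $n=1$, $L_b=0$, $v_b=1$.

The matrix $L_b+L_b^*$ is a Toeplitz section with symbol $-2\gamma\sum_{h\le M}h^{-1}\sin h\theta$. These sine sums are bounded by 2, so $\|L_b+L_b^*\|\le\varepsilon/2$. In particular $\|(I+L_b)^{-1}\|\le2$. Also $v_b^*(L_b+L_b^*)v_b=0$. The vectors $L_bv_b-\mathrm i\mu v_b$ and $L_b^*v_b+\mathrm i\mu v_b$ have at most $M$ nonzero entries, and their norms are at most $|\mu|\rho$, where $\rho=\sqrt{M/n}$.

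Put $Jz=\bigoplus z_bv_b$ and
$$A=I+J(K-I)J^*+\bigoplus_b(L_b+L_b^*).$$
Then $J^*AJ=K$, and the diagonal block of $A$ at $b$ is $I+L_b+L_b^*$. On this block $AJz$ equals
$$r=(Kz)_bv_b+z_b(L_b+L_b^*)v_b ,$$
and the sweep adds $-(I+L_b)^{-1}r$. This differs from $-(Kz)_bv_b/(1+\mathrm i\mu)$ by at most $2\rho|(Kz)_b|+4|\mu|\rho|z_b|$, which gives (7). ∎

We shall use the lemma as follows. All relaxations are contractions in $\|\cdot\|_A$. Suppose that a model trajectory is allowed to make small jumps. Then the true orbit stays within the sum of all jumps and all errors (7) of the image of that trajectory under $J$.

### Failure of weak convergence

*Theorem 3.* There are a symmetric operator $A$ on $\ell^2$ with unit diagonal and $\|A-I\|\le\varepsilon$, a vector $w$, a rule and an index $o$ such that the vectors $w_k=\Pi_{k,0}w$ satisfy
$$\liminf_k|\langle w_k,e_o\rangle|<\limsup_k|\langle w_k,e_o\rangle| .$$
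Given any sequence $\Lambda_\nu\to\infty$, the rule can be chosen so that, for each index and all large $\nu$, its $\nu$th and $(\nu+1)$th uses are at most $\Lambda_\nu$ steps apart.

By (3), the entry $\langle B_ke_o,e_o\rangle$ then has no limit, however small a nonzero multiple of $w$ is used. The theorem also applies to Kaczmarz's method. The unit vectors $A^{1/2}e_i$ form a Riesz basis arbitrarily close to an orthonormal one, yet projections onto their orthogonal hyperplanes, each used infinitely often, need not converge weakly.

*The construction.* Choose an integer $p$ so large that $\eta=\sin\frac{\pi}{4p+2}\le\varepsilon/12$. Choose a power of two $n$ with $\eta\sqrt n\ge10$. The model has two kinds of ports.

- There are *layers* $1,2,\dots$, each of $n$ ports with $\mu_b=0$. The block of $K$ between consecutive layers is $\eta n^{-1/2}$ times a Hadamard matrix.
- There are *rotors* $r_1,r_2,\dots$, single ports with large positive parameters. Rotor $r_m$ is coupled to $r_{m+1}$ by the entry $\eta$, and to each port of layer $m$ by the entry $\eta/\sqrt n$.

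All other off-diagonal entries vanish, so $\|K-I\|\le5\eta\le\varepsilon/2$. Put
$$c_l=2^{-l}\frac{\eta}{10\sqrt n},$$
and let $o$ be the real part of the first port of layer 1.

The idea is that a layer can steer the preceding one although its own amplitudes are half as large. A Hadamard block has a small norm but large absolute row sums, the contrast known from chaotic relaxation [16]. Here, however, no outdated values are used, and the energy never increases.

*Lemma 2.* Fix $m$ and $\delta>0$, and let the parameter $\mu$ of $r_m$ be large enough. From any state $\zeta_0e_{r_m}$ with $|\zeta_0|=1$ there is a finite sequence of steps with the following properties.

- Each step is $R_{r_m}$ or the relaxation of the real part of a port in layers $1,\dots,m$.
- At some moment coordinate $o$ is at least $c_1/2$.
- The final state is within $\delta$ of $\zeta_1e_{r_m}$ for some $|\zeta_1|=1$.

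*Proof.* Put $\Delta=1/\mu$. The state consists of a number $\zeta$ at $r_m$, real numbers $x_b$ on layers $1,\dots,m$, and zeros elsewhere. For a port $b$ of layer $l$ write
$$\operatorname{Re}(Kz)_b=x_b+u_b+d_b .$$
Here $u_b$ is the contribution of layer $l-1$, and is zero if $l=1$. The term $d_b$ is the contribution of layer $l+1$ if $l<m$, and equals $\eta\operatorname{Re}\zeta/\sqrt n$ if $l=m$. Relaxation replaces $x_b$ by $\phi_b=-u_b-d_b$.

*The program.* A *task* $(b,\xi)$ consists of a port $b$ of some layer $l$ and a target $|\xi|\le c_l$. Let $\sigma=\pm1$ be the sign of $\xi-x_b$ when the task begins, with $\sigma=1$ in case of equality. At most one task runs in each layer at a time.

Time is divided into *rounds*. A round applies $R_{r_m}$ and then inspects the ports with running tasks, from layer $m$ to layer 1. An inspected port is relaxed if and only if
$$0<\sigma(\phi_b-x_b)\le\Delta<\sigma(\xi-x_b). \tag{8}$$
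Thus, during a task, $x_b$ moves towards $\xi$ in steps of length at most $\Delta$ and never passes it. In particular $|x_b|\le c_l$ at all times.

A task in layer $m$ lasts $\lceil14\mu\rceil$ rounds. A task in a layer $l<m$ begins by selecting a set $\Gamma$ of $3n/4$ ports $j$ of layer $l+1$ with $|u_j|\le2\eta c_l$. This is possible because $\sum_ju_j^2\le\eta^2nc_l^2$. While it runs, the tasks
$$\big(j,\ \sigma\operatorname{sgn}(K_{bj})\,c_{l+1}\big),\qquad j\in\Gamma,$$
are executed one after another, followed by the same tasks with opposite targets. It ends with the last of these.

The whole program executes $(o,c_1)$, and then $(b,0)$ for all ports $b$ of layers $1,2,\dots,m$ in turn.

*The loss of energy.* The number of tasks does not depend on $\mu$, so there are $O(\mu)$ rounds. A rotor step has length at most $\Delta$, because $|(Kz)_{r_m}|\le\|z\|_K\le1$. A port travels at most $2c_l$ in one task. So all steps together have length $O(1)$, and each has length at most $\Delta$. The total loss in $\|z\|_K^2$ is therefore $O(\Delta)$. The layers together have norm at most $\eta/10$. Hence $|\zeta|\ge0.9$ throughout, for large $\mu$. We also assume $\Delta\le c_m/10$.

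*Claim.* If $|u_b|\le c_l$ throughout a task $(b,\xi)$ in layer $l$, then the task ends with $|x_b-\xi|\le\Delta$.

We use downward induction on $l$. We first show that during the task
$$\sigma d_b\ge2c_l\ \text{ at some inspection of } b,\qquad \sigma d_b\le-2c_l\ \text{ at a later one.} \tag{9}$$

Let $l=m$. The rotor residual $\varrho=(Kz)_{r_m}$ differs from $\zeta$ by less than $0.01$. Each rotor step multiplies it by the number $\lambda$ of (6). The movement of $x_b$ changes it by less than $0.01$ in all. After $t$ rounds of the task, therefore, $|\zeta-\lambda^t\varrho_0|\le0.02$, where $|\varrho_0|\ge0.89$. For large $\mu$, the powers $\lambda^t$ make two full turns in small steps, with modulus close to 1. So $\sigma\operatorname{Re}\zeta$ is at least $1/2$ at some time and at most $-1/2$ later. Since $\eta/(2\sqrt n)\ge2c_m$, this gives (9).

Let $l<m$. Only $x_b$ changes in layer $l$ during the task. For $j\in\Gamma$ we thus have throughout
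$$|u_j|\le2\eta c_l+2\eta c_l/\sqrt n\le c_{l+1}.$$
By induction all the subordinate tasks succeed. After the first half of them,
$$\sigma d_b\ge\frac\eta{\sqrt n}\Big(0.9\cdot\frac{3n}4-\frac n4\Big)c_{l+1}\ge2c_l .$$
After the second half, likewise, $\sigma d_b\le-2c_l$. This proves (9).

Now suppose that $\sigma(\xi-x_b)>\Delta$ throughout the task. At the first inspection in (9) we have $\sigma\phi_b\le-c_l\le\sigma x_b$. Between consecutive inspections of $b$, at most two of its neighbours move, each by at most $\Delta$. So $\phi_b$ changes by at most $\Delta$. By (8), the inequality $\sigma\phi_b\le\sigma x_b$ therefore holds again after every subsequent inspection. At the second inspection in (9) we have $\sigma\phi_b\ge c_l$, whence $\sigma x_b\ge c_l\ge\sigma\xi$. This contradiction proves the claim.

The task $(o,c_1)$ succeeds because $u_o=0$. When the ports of layer $l$ are sent to zero, the preceding layer is already within $\Delta$ of zero. So $|u_b|\le\eta\sqrt n\,\Delta\le c_l$ for large $\mu$, and these tasks succeed too. At the end all $x_b$ are $O(\Delta)$, while $\|z\|_K=1-O(\Delta)$. ∎

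*Proof of Theorem 3.* We first show how to pass the energy from one rotor to the next. By (6), as the parameter $\mu$ of a rotor $r$ tends to infinity, $R_r^{\lfloor\pi\mu\rfloor}$ tends in norm to the $K$-orthogonal reflection
$$z\mapsto z-2(Kz)_re_r.$$
Put $\varphi=\pi/(4p+2)$. The vectors $e_{r_m}$ and $e_{r_{m+1}}$ have $K$-norm 1 and enclose the angle $\pi/2-\varphi=2p\varphi$. The product of their reflections rotates their plane through $\pm(\pi-2\varphi)$, the sign depending on the order. In the appropriate order, its $p$th power therefore maps $e_{r_m}$ to $\pm e_{r_{m+1}}$.

Let epoch $m$ start from a unimodular multiple of $e_{r_m}$ and have three phases.

1. Sweep through all real coordinates that belong to layers $l<m$ or to rotors $r_l$ with $l<m-1$. At these ports $z_b=(Kz)_b=0$, so by Lemma 1 this *idle sweep* leaves $Jz$ unchanged.
2. Run Lemma 2, and jump to $\zeta_1e_{r_m}$.
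3. Pass to rotor $r_{m+1}$ by $2p$ approximate reflections, jumping to the exact reflection after each.

Rotor $r_m$ is responsible for at most $2p+1$ jumps. Choose its parameter so large that their norms sum to at most $2^{-m}c_1/40$. This fixes the model and its trajectory. Each rotor is used only finitely often outside the idle sweeps. We can therefore choose the $\tau_b$ so that all errors (7) sum to at most $c_1/40$. Relaxations of real parts in the layers are reproduced exactly.

Let $A$ be given by Lemma 1, and let $w=Je_{r_1}$. Adjoin spare coordinates on which $A$ is the identity, and include the first $m$ of them in the idle sweep of epoch $m$. Every coordinate is then used infinitely often.

The true orbit stays within $c_1/20$ of the image of the model trajectory in $\|\cdot\|_A$, hence within $c_1/10$ in each coordinate. So in every epoch coordinate $o$ has modulus at most $0.1c_1$ at one time and at least $0.4c_1$ at another.

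Finally, idle sweeps may be repeated at no cost. Let $\ell_m$ be the combined length of one idle sweep of epoch $m$, phases 2 and 3 of that epoch, and one idle sweep of epoch $m+1$. Repeat the idle sweep of epoch $m$ a number $\nu_m\ge1$ of times such that $\Lambda_\nu\ge\ell_m$ for all $\nu\ge\nu_m$. This gives the assertion on waiting times. ∎

### The dyadic rule

The dyadic rule is weakly effective by Theorem 1(a). It need not be effective.

*Theorem 4.* There are a symmetric $A$ with unit diagonal and $\|A-I\|\le\varepsilon$, and a vector $w\ne0$, such that under the dyadic rule $\|w_k\|_A\ge\|w\|_A/2$ for all $k$. Hence the operators of [1] can fail to converge in norm to $A^{-1}$, for an arbitrarily small initial error of rank one. This holds whether the directions of a cycle are used jointly or in succession.

*Proof.* We move the energy to ports that rotate more and more slowly. Constants in $O(\cdot)$ depend only on $\varepsilon$.

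*The model.* Put $c=\varepsilon/8$ and $\omega_l=(1-c^2)^{l/2}$. Let $l\ge l_0$, where $l_0$ will be large. Take groups $X_l$ and $Z_l$ of $2^{l-l_0}$ ports each, use the same letters for their coordinate spaces, and put $W_l=X_l\oplus Z_l$. On $W_l$ define $K$ and $\Omega=\operatorname{diag}(1/\mu_b)$ by
$$K_l=\begin{pmatrix}I&cI\\cI&I\end{pmatrix},\qquad \Omega_l=\omega_l\begin{pmatrix}\Sigma_l&0\\0&-\Sigma_l\end{pmatrix},$$
where $\Sigma_l$ is a diagonal matrix of signs and $\Sigma_{l_0}=1$.

The matrix $H_l=\Omega_lK_l$ is self-adjoint for the inner product of $K_l$, and $H_l^2=\omega_{l+1}^2I$. We can therefore choose $\Sigma_{l+1}$ and a bijection $U_l:X_{l+1}\to W_l$ with
$$U_l^*K_lU_l=I,\qquad H_lU_l=\omega_{l+1}U_l\Sigma_{l+1}.$$
Put
$$N_l=\lceil\omega_l^{-3/2}\rceil,\qquad \eta_l=\frac{\pi}{2N_l\omega_{l+1}}=O(\omega_l^{1/2}).$$
Let the block of $K$ with rows $W_l$ and columns $X_{l+1}$ be $\eta_lK_lU_l$. Its adjoint is $\eta_lU_l^{-1}$. There are no other couplings. For large $l_0$ we have $\|K-I\|\le\varepsilon/2$.

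Apply Lemma 1 with $\tau_b=2^{-l}\omega_l^2$ on $W_l$. Then $W_l$ needs at most $\exp(O(1/\omega_l))$ real coordinates.

*The placement.* Put $t_{l_0}=N_{l_0}$ and $t_{l+1}=t_l+2N_l$. Let $Z_l$ enter at stage $t_l$ and $X_{l+1}$ at stage $t_l+N_l$. The group $X_{l_0}$ enters together with $Z_{l_0}$.

The coordinates entering at stage $t$ are placed, in their order, among the indices $3\cdot2^{t-1}<i\le2^{t+1}$. For large $l_0$ there is room, because the groups of $W_l$ enter no earlier than stage $N_{l-1}$. All remaining coordinates are spare, with $A$ equal to the identity on them.

Different entry stages are at least two apart. Hence each pair $(i,2^t+i)$ contains at most one non-spare index, and each stage visits the entered coordinates in increasing order.

*The trajectory.* For real $t\in[t_l,t_{l+1}]$ we define $a(t)\in W_l$ and $\xi(t)\in X_{l+1}$, starting from a unit vector $a(t_l)\in X_l$. On the first half of the interval let $\xi=0$ and $\dot a=\mathrm iH_la$. This preserves the $K_l$-norm. On the second half let
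$$\dot a=\mathrm iH_l(a+\eta_lU_l\xi),\qquad \dot\xi=\mathrm i\omega_{l+1}\Sigma_{l+1}(\xi+\eta_lU_l^{-1}a).$$
In the variables $U_l^{-1}a$ and $\xi$ this system splits into pairs of identical oscillators. At time $s$ after the midpoint,
$$\|a\|_{K_l}=\cos(\eta_l\omega_{l+1}s),\qquad\|\xi\|=\sin(\eta_l\omega_{l+1}s).$$
So at $t_{l+1}$ we have $a=0$, and $\xi$ is a unit vector with which the next interval begins.

The vector $a$ also acts on $W_{l-1}$, through the operator $\Phi_l=\eta_{l-1}H_{l-1}U_{l-1}P_l$, where $P_l$ projects $W_l$ onto $X_l$. To compensate for this, put
$$\Theta_l=\frac{\Phi_lH_l+H_{l-1}\Phi_l}{\omega_{l+1}^2-\omega_l^2}\quad(l>l_0),\qquad \Theta_{l_0}=0 .$$
Then $\|\Theta_l\|=O(\omega_l^{1/2})$, and $\Theta_lH_l=H_{l-1}\Theta_l+\Phi_l$ for $l>l_0$.

Let $z=\Theta_la+a+\xi$, and let $P$ be the projection onto the ports that have entered. On each half interval,
$$\dot z=\mathrm i\Omega PKz+O(\omega_l^2).$$
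Indeed, the discrepancy on $W_{l-1}$ is $\Theta_l(\dot a-\mathrm iH_la)=O(\omega_l^2)$. On $W_{l-2}$ and $W_l$ it comes from $\Theta_la$ through a coupling of size $O(\omega_l^{1/2})$, multiplied by $\Omega=O(\omega_l)$. Elsewhere it vanishes. Since $\ddot z=O(\omega_l^2)$, we obtain for integers $t\in[t_l,t_{l+1})$
$$z(t+1)=z(t)+\mathrm i\Omega PKz(t)+O(\omega_l^2). \tag{10}$$

*Comparison with a stage.* On the groups older than $W_{l-2}$, which are swept first, both $z$ and $Kz$ vanish. They cause neither a change nor an error. At most seven entered groups remain. Within such a group the ports are uncoupled, so the product of its steps is $I+\mathrm i\Omega P'K+O(\omega_l^2)$, where $P'$ projects onto the group. The errors (7) of a stage sum to $O(\omega_l^2)$. By (10), stage $t$ therefore maps $Jz(t)$ to $Jz(t+1)+O(\omega_l^2)$.

The $2N_l$ stages of an interval contribute $O(\omega_l^{1/2})$. The jump of $z$ at $t_{l+1}$ has the same order. The sum over all $l$ is $O(\omega_{l_0}^{1/2})$, which is less than $1/4$ for large $l_0$.

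Take $w=Jz(t_{l_0})$. It has $A$-norm 1 and is unchanged by the earlier stages. The true orbit then has $A$-norm at least $1/2$ at the start of every stage $t_l$, hence at all times. The assertion about the operators follows from (3) and the remark on spare coordinates in Section 2. ∎

## Summary

Using every coordinate infinitely often does not make relaxation converge in Hilbert space. For a suitable operator arbitrarily close to the identity, and a suitable starting vector and order, the Gauss–Seidel and Kaczmarz iterates have no weak limit. An entry of the corresponding DFP and BFGS matrices oscillates for ever. The dyadic order of Frey and Turi avoids weak divergence but can fail in norm.

For strongly convex functionals with Lipschitz Hessian and a Hilbert–Schmidt initial error, a safeguarded variant with successive updates converges globally and Q-superlinearly. Its operators tend to the inverse Hessian in the Hilbert–Schmidt norm whenever relaxation converges for every tail of the chosen order. Expanding sweeps made forth and back always meet this condition.

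## References

1. FREY, T., TURI, J.: On the generalization of a quasi-Newtonian method. 1979.
2. BASS, R.: A rank two algorithm for unconstrained minimization. *Math. Comp.* 26, 1972.
3. GOWER, R. M., RICHTÁRIK, P.: Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM J. Matrix Anal. Appl.* 38, 2017.
4. RODOMANOV, A., NESTEROV, Yu.: Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.* 31, 2021.
5. OSTROWSKI, A. M.: On the linear iteration procedures for symmetric matrices. *Rend. Mat. Appl.* 14, 1954.
6. AMEMIYA, I., ANDO, T.: Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* 26, 1965.
7. PASZKIEWICZ, A.: The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.
8. KOPECKÁ, E., MÜLLER, V.: A product of three projections. *Studia Math.* 223, 2014.
9. BOLTE, J., PAUWELS, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
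10. GRIEBEL, M., OSWALD, P.: Schwarz iterative methods: infinite space splittings. arXiv:1501.00938, 2015.
11. ANDO, H., MIYAMOTO, Y., OZAWA, N.: Proof of the Paszkiewicz conjecture about a product of positive contractions. Preprint, 2024.
12. BROYDEN, C. G., DENNIS, J. E., MORÉ, J. J.: On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12, 1973.
13. GRIEWANK, A.: The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* 24, 1987.
14. GE, R.-P., POWELL, M. J. D.: The convergence of variable metric matrices in unconstrained optimization. *Math. Programming* 27, 1983.
15. OSWALD, P.: On the convergence rate of SOR: a worst case estimate. *Computing* 52, 1994.
16. CHAZAN, D., MIRANKER, W.: Chaotic relaxation. *Linear Algebra Appl.* 2, 1969.
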